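# Trigonometric Collocation with Polylogarithmic Lebesgue Constants for Shifted Dyadic Dilates of Symmetric Rational Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** A deep neural network (DNN) can be built without training by interpolating the target and emulating the interpolation basis. Errors in the data are then amplified by a Lebesgue constant. We show that small Lebesgue constants require neither a product structure nor a tiling property of the frequency set. Let $\Omega=-\Omega\subset\mathbb R^K$, $K\ge2$, be a convex polytope with rational vertices and nonempty interior. There are $n_0$ and $C$ such that, for $n=2^Jn_0$ and every translate of $n\Omega$ without lattice points on its boundary, the trigonometric polynomials with frequencies in that translate have a unisolvent set with Lebesgue constant at most $(\log n)^C$. This includes cross-polytopes in every dimension. Symmetry cannot be omitted: for the standard triangle, every unisolvent set has a Lebesgue constant of at least a power of $n$. For periodic functions which are holomorphic in the tube dual to $\Omega$, and for the same $n$, we obtain ReLU DNNs whose worst-case error is optimal, up to a power of $\log n$, among all deterministic methods using equally many noisy samples.

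**Keywords** Lebesgue constant, multivariate interpolation, convex polytopes, ReLU neural networks, optimal recovery.

**Mathematics Subject Classification** 41A05 · 41A63 · 42A15 · 65D05

## 1 Introduction

Herrmann, Opschoor and Schwab [10] construct exponentially convergent DNNs from possibly corrupted function values. They interpolate in a tensor product Clenshaw–Curtis grid and place the coefficients in the output layer of a fixed network. The construction is robust because the Lebesgue constant of this grid is $O((\log n)^K)$ for degree $n$ in $K$ variables.

The tensor product space is not the efficient one. Spectral coefficients of an analytic function decay according to a norm determined by its domain of holomorphy, and the significant indices fill a ball of that norm. For a polyellipse or a product of strips this is an $\ell^1$-ball. Using a box instead costs a factor $(K!)^{1/K}$ in the exponent of the error. Other index sets are left to future work in [10].

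Oversampling by a fixed factor also changes the exponent. We therefore ask whether stable collocation is possible with *exactly one sample per degree of freedom*. We study this question for periodic functions and polytopal frequency sets.

### 1.1 Previous Work

Every $N$-dimensional space of continuous functions on a compact set has a unisolvent set with Lebesgue constant at most $N$, given by Fekete points. For total degree on the square, the Padua points attain $O((\log n)^2)$ [3]. See [2] for a recent account and [4] for attempts in three variables. Lissajous–Chebyshev nodes [6] exist in all dimensions, but for special index sets. For general lower sets, Leja-type grids satisfy algebraic bounds [11].

On the torus, the problem is a finite counterpart of constructing Riesz bases of exponentials. Such bases exist for sets which multi-tile by a lattice [9, 13] and for finite unions of intervals [14]. They also exist for symmetric convex polytopes all of whose faces are symmetric [5], but not for triangles [17].

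A convex polytope which multi-tiles has centrally symmetric facets [8]. Thus these methods do not reach the octahedron, for which we know of no published subpolynomial bound on the Lebesgue constant.

### 1.2 Contributions

Let $e(s)=\exp(2\pi\mathrm i s)$ and $\mathbb P(S)=\operatorname{span}\{e(k\cdot x):k\in S\}$. The Lebesgue constant of a unisolvent set $X$ is the least $\Lambda$ such that $\|p\|_\infty\le\Lambda\max_X|p|$ on $\mathbb P(S)$.

**Theorem 1.1** *Let $K\ge2$ and let $\Omega=-\Omega\subset\mathbb R^K$ be a convex polytope with rational vertices and nonempty interior. There exist $n_0\in\mathbb N$ and $C>0$ with the following property. Let $n=2^Jn_0$ with $J\in\mathbb N_0$, and let $\tau\in\mathbb R^K$ be such that the boundary of $n\Omega+\tau$ does not meet $\mathbb Z^K$. Put $S=(n\Omega+\tau)\cap\mathbb Z^K$. Then there is $X\subset\mathbb R^K/\mathbb Z^K$ with $|X|=|S|$ and*
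$$\|p\|_\infty\le(\log n)^C\max_X|p|\qquad\text{for all }p\in\mathbb P(S).$$

The condition on $\tau$ holds almost everywhere. For $\tau$ close to zero, it amounts to a half-open convention on the facets. We do not treat other dilation factors, or algebraic polynomials on the cube. The exponent $C$ is large, and the nodes are not meant for practical use.

The proof uses the interpolation conditions themselves to perform a computation.

1. We reserve a mesh of lines normal to $K$ pairs of facets. Together with periodic nodes, it reduces the problem to scalar problems on coarser grids. Opposite facets cancel, so these problems are few compared with the lines.
2. We solve each scalar problem by a stable linear circuit, which cuts the frequency set into cubes and joins complementary boundary pieces.
3. We realize these circuits by nodes. A line from which some nodes are omitted carries a signal. A node close to the crossing of two lines couples their signals.

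The nested frequency sets and generic cosets in the first part follow [13, 14]. Antisymmetrization, used in Lemma 3.2, is familiar from [1]. Routing through random intermediate points goes back to Valiant [16].

### 1.3 Notation

We write $\|\cdot\|$ for the supremum norm, $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$ and $\lambda=\log n$. Constants $C,c>0$ may change from line to line and are independent of $n$ and $\tau$. In view of Fekete points, we may assume that $n$ is large.

Besides Bernstein's inequality, we use two standard facts for trigonometric polynomials of degree $O(n)$.

**(I)** Interpolation on a coset of $b^{-1}\mathbb Z^K$, with frequencies in a translate of $\{0,\dots,b-1\}^K$, has norm at most $\lambda^C$.

**(P)** The Fourier projection onto a Boolean combination of boundedly many congruence classes and half-spaces with bounded integer normals has norm at most $\lambda^C$.

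For (P), note that a half-space projection is a convolution with a Dirichlet kernel along a closed line. A congruence is imposed by averaging translates.

### 1.4 Outline

Sections 2, 3 and 4 contain the three parts of the proof. Section 5 gives the application to DNNs. Appendix A treats the triangle.

## 2 Reduction to Scalar Problems

### 2.1 Normalization

Let the rows of $U$ be $K$ linearly independent primitive facet normals. Put $L=U\mathbb Z^K$, $L^*=U^{-\top}\mathbb Z^K$ and $\Delta=|\det U|$. Substitute $x=U^\top t$ and rename $U\Omega$ as $\Omega$. Then $\Omega$ has facets in the planes $k_i=\pm h_i$, and the torus is $\mathbb T=\mathbb R^K/L^*$. We have $\mathbb Z^K\subset L^*\subset\Delta^{-1}\mathbb Z^K$. By primitivity, axis-parallel lines in $\mathbb T$ have length one.

After a perturbation of $\tau$ which leaves $S$ unchanged, write $-U\tau=k_0+\delta$. Here $k_0\in(\mathbb Z+\frac12)^K$, $|\delta_i|<\frac12$, and $1,\delta_1,\dots,\delta_K$ are rationally independent. For $E\subset\mathbb R^K$ put
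$$[E]=\{k\in L+k_0:k+\delta\in E\},\qquad \mathbb P[E]=\mathbb P([E]).$$
Multiplication by $e(k_0\cdot t)$ identifies our space with $\mathbb P[n\Omega]$. Its elements satisfy $p(t+g)=e(k_0\cdot g)p(t)$ for $g\in L^*$. The same rule is understood for data on lines and grids. All points and lines are counted modulo $L^*$.

For $\Delta\mid b$, the grid $\mathcal G_b=b^{-1}\mathbb Z^K/L^*$ has $b^K/\Delta$ points. So does $[Q]$ for a cube $Q$ of side $b$.

We set
$$b_j=2^{J-j}\Delta\quad(0\le j\le J),\qquad m=2b_0,\qquad M=Rm,\qquad n=R_0M .$$
Here $R_0$ is a large integer such that $R_0\Omega$ has integer vertices. The constant $R$ is a large power of two, chosen after $R_0$ in Lemma 4.2. Thus $n_0=2\Delta R_0R$.

Let $\Gamma\subset\mathbb T$ be the union of the axis-parallel lines through $\mathcal G_M$. We call the points of $\mathcal G_M$ *vertices*.

### 2.2 The Problem in One Period

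Consider the hyperplanes $\nu\cdot\xi\in\mathbb Z$, where $\nu$ runs through the primitive facet normals of $\Omega$. They divide $(-\frac12,\frac12)^K$ into finitely many open *cells* $\sigma$, independent of $R$. With $\rho=R_0R$, the set
$$S_\sigma=\{\kappa\in\mathbb Z^K:\kappa+\xi\in\rho\Omega\}$$
does not depend on $\xi\in\sigma$.

Let $\gamma\subset\mathbb R^K/\mathbb Z^K$ be the union of the axis-parallel lines through $R^{-1}\mathbb Z^K$. Let $I_\sigma\subset\mathbb P(S_\sigma)$ be the subspace vanishing on $\gamma$. A *midpoint* is a point of $R^{-1}(\mathbb Z^K+\frac12e_1)$.

**Lemma 2.1** *If $R_0$ is large enough, the following hold for all $R$.*

*(i) The codimension of $I_\sigma$ is $R^K+\sum_iR^{K-1}(2\rho h_i-R)$.*

*(ii) The functionals $P\mapsto\partial_2P(y)$, for midpoints $y$, are linearly independent on $I_\sigma$.*

*(iii) The numbers $d_\sigma=\dim I_\sigma-\min_{\sigma'}\dim I_{\sigma'}$ satisfy $d_{-\sigma}=d_\sigma\le CR^{K-2}$, with $C$ independent of $R$. They vanish if $K=2$.*

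*Proof* The polytope $\Omega$ contains the convex hull of two $(K-1)$-dimensional balls lying in its facets $k_i=\pm h_i$. Hence, for large $R_0$, any two slices $\kappa_i=s$ and $\kappa_i=s+R$ of $S_\sigma$ contain a common integer box of side $R$ in the other coordinates. Also, $S_\sigma$ contains a cube of side $2R$, and $\kappa_i$ takes $2\rho h_i$ values.

Values on $R^{-1}\mathbb Z^K$ can therefore be prescribed freely. Multiply $(e(Ry_i)-1)e(sy_i)$ by a Lagrange polynomial in the other variables. The product vanishes on all lines of $\gamma$ but one. On that line, these products span the $2\rho h_i-R$ dimensions of functions which vanish at the crossings. This proves (i).

If $\Pi$ has frequencies in a suitable cube of side $R$, then $(e(Ry_1)-1)(e(Ry_2)-1)\Pi$ belongs to $I_\sigma$. Its derivative $\partial_2$ at a midpoint is $-4\pi\mathrm iR\,\Pi(y)$. This proves (ii).

By (i), it remains to compare the numbers $|S_\sigma|$. Clearly $S_{-\sigma}=-S_\sigma$. A generic segment joining two cells crosses boundedly many hyperplanes, one at a time. At each crossing, the points of $\mathbb Z^K+\xi$ on one facet leave $\rho\Omega$, and those on the opposite facet enter. The facets have equal volume, so the two numbers differ by $O(\rho^{K-2})$. For $K=2$, both equal the lattice length of the edge. $\square$

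### 2.3 The Scalar Problems

Put $d=\max_\sigma d_\sigma$ and $A_l=\bigcup_{d_\sigma\ge l}\sigma$ for $1\le l\le d$. Then $A_l=-A_l$. Put also
$$N_\Gamma=\frac{M^K}{\Delta}+\sum_{i=1}^K\frac{M^{K-1}}{\Delta}(2nh_i-M).$$

**Lemma 2.2** *Let $y_1,\dots,y_d$ be distinct midpoints. There is $X_0\subset\mathbb T$ with*
$$N_\Gamma+|X_0|+\sum_l|[mA_l]|=|[n\Omega]|\tag{2.1}$$
*and the following property. For $p\in\mathbb P[n\Omega]$ and $z=\max_{\Gamma\cup X_0}|p|$, there are $g_l\in\mathbb P[mA_l]$ such that*
$$\|p\|\le\lambda^C\Big(z+\max_l\|g_l\|\Big),\tag{2.2}$$
$$|m^{-1}\partial_2p-g_l|\le\lambda^C\Big(z+\max_{l'<l}\|g_{l'}\|\Big)\quad\text{on }y_l/m+\mathcal G_m .\tag{2.3}$$

*Proof* Let $r=\min_\sigma\dim I_\sigma$. By Lemma 2.1(ii), the conditions $\partial_2P(y_l)=0$ for $l\le d_\sigma$ define an $r$-dimensional subspace of $I_\sigma$. A generic set $Y_0$ of $r$ points is unisolvent for all these subspaces, since the determinants are nonzero analytic functions. Thus
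$$\|P\|\le C\Big(\max_{\gamma\cup Y_0}|P|+\max_{l\le d_\sigma}|\partial_2P(y_l)|\Big),\qquad P\in\mathbb P(S_\sigma).\tag{2.4}$$
There are finitely many choices of midpoints, so $C$ is uniform. Set $X_0=Y_0/m+\mathcal G_m$.

Each frequency in $[n\Omega]$ is uniquely $k+m\kappa$, with $k\in[m\sigma]$ and $\kappa\in S_\sigma$ for some $\sigma$. With Lemma 2.1(i), this gives (2.1). It also gives
$$p(t)=\sum_\sigma P_\sigma(t,mt),\qquad P_\sigma\in\mathbb P[m\sigma]\otimes\mathbb P(S_\sigma).$$
For fixed $y$, the sum $\sum_\sigma P_\sigma(\cdot,y)$ interpolates $p$ on $y/m+\mathcal G_m$. By (I) and (P),
$$\|P_\sigma(\cdot,y)\|\le\lambda^Cz\qquad\text{for }y\in\gamma\cup Y_0.\tag{2.5}$$
Define $g_l=\sum_{d_\sigma\ge l}\partial_{y_2}P_\sigma(\cdot,y_l)$. Applying (2.4) for each $t$, and using (P), we obtain
$$\|P_\sigma\|\le\lambda^C\Big(z+\max_{l\le d_\sigma}\|g_l\|\Big).\tag{2.6}$$
This proves (2.2). On $y_l/m+\mathcal G_m$,
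$$m^{-1}\partial_2p-g_l=m^{-1}\sum_\sigma\partial_{t_2}P_\sigma(\cdot,y_l)+\sum_{d_\sigma<l}\partial_{y_2}P_\sigma(\cdot,y_l).$$
Since $y_l\in\gamma$, (2.3) follows from (2.5), (2.6) and Bernstein's inequality. $\square$

## 3 Linear Circuits for the Scalar Problems

### 3.1 Signals and Operations

A *signal of level $j$* is an element of $V_j=\mathbb P[(-b_j,b_j)^K]$. A *circuit* is an acyclic composition of the following operations, in which each signal is used at most twice.

- A *sum* adds two signals of the same level.
- A *descent* maps $V_j$ to $V_{j+1}$ by interpolation on some coset of $\mathcal G_{2b_{j+1}}$. It is the identity on $V_{j+1}$.
- A *filter* on $V_j$ is given by an index $i$, multiples $0\le c_1<c_2\le b_j$ of $\Delta$, and $\alpha\in\mathbb C$ with $|\alpha|\le C$. It acts by
$$e(k\cdot t)\mapsto\begin{cases}\alpha\,e((k-c_1e_i)\cdot t),&c_1<k_i<c_2,\\ \bar\alpha\,e((k+c_1e_i)\cdot t),&c_1<-k_i<c_2,\\0,&\text{otherwise.}\end{cases}$$

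We write $\alpha\star f$ for the filter with $i=1$, $c_1=0$ and $c_2=b_j$. The case $\alpha=1$ copies a signal. The *outputs* of a circuit are the values of designated signals on prescribed subsets of $\mathcal G_{2b_j}$, each subset translated by some vector.

**Proposition 3.1** *Let $A=-A$ be a union of cells. There is a circuit with input $g\in V_0$ and $|[mA]|$ outputs such that the following hold for all choices of the cosets and translations.*

*(i) It has at most $(j+2)^C2^{(K-2)j}$ operations at level $j$, with $C$ independent of $R$.*

*(ii) If each operation is performed with an additive error of norm at most $\varepsilon$, then every signal has norm at most $\lambda^C(\|g\|+\varepsilon)$.*

*(iii) If $g\in\mathbb P[mA]$ and there are no errors, then $\|g\|$ is at most $\lambda^C$ times the largest modulus of an output.*

By linearity, (ii) also shows that the errors change each signal by at most $\lambda^C\varepsilon$. The proof needs two lemmas.

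### 3.2 Sparse Coordinates on a Simplex

**Lemma 3.2** *Let $\Sigma=\{x\in\mathbb N_0^r:|x|_1\le s\}$, with $r\le K$ and $s\le2^j$. There are $|\Sigma|$ functionals $\Psi_\iota$ such that*
$$\|f\|\le(j+2)^C\max_\iota|\Psi_\iota f|,\qquad f\in\mathbb P(\Sigma).$$
*Each is a combination of at most $(j+2)^C$ values on $2^{-j-2}\mathbb Z^r$, with bounded coefficients.*

*Proof* The unimodular affine substitution $k_i=x_1+\dots+x_i+i-1$ maps $\Sigma$ onto $\{0\le k_1<\dots<k_r<s+r\}$. In the corresponding variables, let $\tilde f$ be the alternating sum of $f$ over all permutations.

By antisymmetry, the values of $\tilde f$ on $(s+r)^{-1}\mathbb Z^r$ are determined by those at the $\binom{s+r}{r}=|\Sigma|$ increasing tuples. Moreover, $f$ is the projection of $\tilde f$ onto the increasing frequencies. Facts (I) and (P), for degree $O(2^j)$, give the estimate for these functionals. Each consists of $r!$ values of $f$ with unimodular coefficients.

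Express these values through the grid $2^{-j-2}\mathbb Z^r$ by the tensor product de la Vallée Poussin kernel. It decays quadratically in each variable. Discarding points more than $Q$ grid steps away therefore causes an error of at most $C\|f\|/Q$. This error is absorbed when $Q$ is a large power of $j+2$. $\square$

### 3.3 Decomposition Into Cubes

We decompose the part of $mA$ in the positive orthant. At level $j$, we measure frequencies in units of $b_j$ and put $D=2^j$. The set becomes $2DA\cap(0,D)^K$. It is bounded by a fixed finite list of hyperplanes: the planes $\nu\cdot x=2hD$, $h\in\mathbb Z$, which meet $[0,D]^K$, and the planes $x_i=0$ and $x_i=D$.

The *shape* of a cube $a+(0,1)^K$ is $(2DA-a)\cap(0,1)^K$. We ignore differences contained in rational hyperplanes, which do not affect $[\,\cdot\,]$. Only finitely many shapes occur. For an integer $\mu$, put
$$H_{\nu,\mu}=\{x\in(0,1)^K:\nu\cdot x<\mu\},\qquad\mu^*=\nu\cdot\mathbf1-\mu .$$
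Then
$$H_{\nu,\mu}\ \text{ and }\ \mathbf1-H_{\nu,\mu^*}\ \text{ partition the unit cube.}\tag{3.1}$$

We use the following theorem [7, 12]. A subset of $\mathbb N_0^{K+1}$ which is first-order definable from addition and order is a finite disjoint union of sets $v_0+\sum_i\mathbb N_0v_i$, with linearly independent $v_1,v_2,\dots$. Each of these sets is described by finitely many linear inequalities and congruences.

**Lemma 3.3** *The cube $(0,b_0)^K$ has a partition into dyadic cubes of levels $0,\dots,J$ with the following properties.*

*(i) Except for some cubes of level $J$, called residual, each shape is empty, full, or a proper part $H_{\nu,\mu}$. Among the nonresidual cubes of each level, the shapes $H_{\nu,\mu}$ and $H_{\nu,\mu^*}$ occur equally often.*

*(ii) The indices $a$ of level $j$ split into boundedly many sets*
$$Z=\Big\{a_*+\sum_{i=1}^rx_iu_i:\ x\in\mathbb N_0^r,\ |x|_1\le s\Big\},\qquad r\le K-2,\quad s\le2^j.\tag{3.2}$$
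*On each $Z$, the shape and the property of being residual are constant. The $u_i$ are linearly independent and belong to a fixed finite set.*

*(iii) Each $Z$ is the slice $D=2^j$ of one of finitely many fixed sets described by linear inequalities and congruences in $(a,D)$.*

*Proof* Let $q$ be a common multiple of the nonzero entries of all normals. For each listed hyperplane, fix $i$ with $\nu_i\ne0$. Group the open unit cubes which it crosses into *patches*, according to the values $\lfloor a_l/q\rfloor$, $l\ne i$. The closed cubes of a patch form a connected set of bounded diameter.

Call a patch *clean* if this set meets no other listed hyperplane. Call a cube *settled* if it is not crossed or belongs to a clean patch. The parents of the cubes in a patch lie in a single patch. Hence children of settled cubes are settled.

We take the maximal settled cubes, and let the unsettled cubes of level $J$ be residual. If one cube of a clean patch is maximal, the parent patch is not clean, so all cubes of the patch are maximal.

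In a clean patch, membership in $2DA$ depends only on the side of the hyperplane. Since $\nu$ is primitive, each integer offset $2hD-\nu\cdot a$ for which the cube is crossed occurs $q^{K-1}/|\nu_i|$ times in the patch. This proves (i).

These definitions make sense for every even $D$. The single cube for $D=1$ is treated separately. An unsettled cube lies within bounded distance of two listed hyperplanes, which are not parallel unless $D$ is bounded. So there are $O(D^{K-2})$ unsettled cubes, and $O(D^{K-2})$ maximal settled ones.

For either kind and each shape, the set of pairs $(a,D)$ is first-order definable. Apply the theorem quoted above. Since $a_i<D$, each generator has positive last coordinate. By splitting the coefficients into residue classes, we make these last coordinates equal. Slices at fixed $D$ then have the form (3.2), and their cardinality forces $r\le K-2$. $\square$

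### 3.4 Proof of Proposition 3.1

**Step 1: Orthants.** The multipliers $\mathrm i\operatorname{sgn}k_i$ are filters. So the multipliers $\frac12(1\pm\operatorname{sgn}k_1\operatorname{sgn}k_i)$ separate the pairs of opposite orthants with boundedly many operations. We describe the circuit for the positive and negative orthant. The others are treated alike, after sign changes.

Let $g_a^\pm$ be the part of $g$ with frequencies in $\pm b_j(a+(0,1)^K)$, multiplied by $e(\mp b_ja\cdot t)$.

**Step 2: States and phases.** Consider the integer forms $\ell(a)-hD$ in Lemma 3.3(iii). The *state* of an index $a$ at level $j$ records the value of each form if it lies in $[-C_0,C_0]$, and otherwise its sign. It also records $(a,D)$ modulo a common modulus of the congruences.

For large $C_0$, membership in each $Z$ depends only on the state. For $\epsilon\in\{0,1\}^K$, the value $v$ of a form becomes $2v+\ell(\epsilon)$ at the child $2a+\epsilon$. So the state of a child is determined by $\epsilon$ and the state of its parent.

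For each system $(u_i)$ in (3.2), choose an integer matrix $B$ and $w\in\mathbb N$ with $B^\top u_i=we_i$. Let $\Phi_j\subset\mathbb R^K/\mathbb Z^K$ be the union of the sets $w^{-1}2^{-j-2}B\mathbb Z^r$. Then
$$2\Phi_{j+1}\subset\Phi_j,\qquad|\Phi_j|\le C2^{(K-2)j}.$$

**Step 3: Recursion.** For each state $\theta$ and $\phi\in\Phi_j$, the circuit computes
$$F_{j,\theta,\phi}=\sum_{a\text{ of state }\theta}\big(e(a\cdot\phi)g_a^++e(-a\cdot\phi)g_a^-\big).$$
Let $T_\epsilon$ consist of $K$ filters, with $c_1=\epsilon_ib_{j+1}$ and $c_2=c_1+b_{j+1}$ in direction $i$, followed by a descent. Then
$$F_{j+1,\theta',\phi}=\sum e(\epsilon\cdot\phi)\star T_\epsilon F_{j,\theta,2\phi},\tag{3.3}$$
where the sum runs over the pairs $(\theta,\epsilon)$ leading to $\theta'$.

**Step 4: One signal per cube.** Fix a set $Z$ of level $j$. Summing over its states gives the same expression with $a\in Z$. Up to known unimodular factors, the phases in $\Phi_j$ provide the grid required by Lemma 3.2.

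Apply the functionals $\Psi_\iota$ with respect to $\phi$, using $\star$ for their coefficients. This produces $|Z|$ signals $G_\iota=G_\iota^++G_\iota^-$. The conjugate functionals act on the negative parts. Apply the lemma for each $t$, and then put $\phi=b_jt$. We get
$$\Big\|\sum_{a\in Z}e(\pm b_ja\cdot t)\,g_a^\pm\Big\|\le\lambda^C\max_\iota\|G_\iota^\pm\|.\tag{3.4}$$
If $g\in\mathbb P[mA]$ and $Z$ has shape $H$, then $G_\iota^\pm\in\mathbb P[\pm b_jH]$.

**Step 5: Outputs.** Empty shapes are discarded. For the others we proceed as follows.

- For a full shape, output $G$ and $\mathrm i\star G$ on $\mathcal G_{b_j}$.
- For a shape $H_{\nu,\mu}$ with $\mu=\mu^*$, output $G$ on $\mathcal G_{b_j}$.
- For $\mu\ne\mu^*$, use Lemma 3.3(i) to pair $G$ with a signal $\tilde G$ of shape $H_{\nu,\mu^*}$ and the same level. Output $G+\tilde G$ and $\mathrm i\star(G-\tilde G)$ on $\mathcal G_{b_j}$. These give the values of $G^++\tilde G^-$ and of $G^-+\tilde G^+$.
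- For a residual shape $H$, output $G$ on a subset of $\mathcal G_{2b_J}$ which is unisolvent for $\mathbb P[b_JH\cup-b_JH]$. There are finitely many cases, since $b_J=\Delta$.

In the first three cases, (3.1) shows that each recovered function has a complete residue system modulo $b_j\mathbb Z^K$ as its frequency set. By (I) and (P), the outputs bound all $\|G^\pm\|$ up to $\lambda^C$. This remains true after translating the output sets.

In every case, the number of outputs equals the number of frequencies in the cubes concerned. With (3.4), this proves (iii) and the count.

**Step 6: Size and stability.** Repeated use of a signal is arranged by binary trees of copies. The bound on $|\Phi_j|$ and Lemma 3.2 give (i).

A signal $F_{j+s,\theta',\phi}$ depends at level $j$ only on the boundedly many signals $F_{j,\theta,2^s\phi}$. Hence every signal has at most $\lambda^C$ ancestors.

Suppose an arbitrary error $f\in V_j$ is added to $F_{j,\theta,2^s\phi}$. In each orthant, its effect on $F_{j+s,\theta',\phi}$ is, after sign changes,
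$$\sum_{a\in E}e(\pm a\cdot\phi)f_a .$$
Here the $f_a$ are the translated parts of $f$ in cubes of side $b_{j+s}$. The set $E\subset[0,2^s)^K$ is described by boundedly many inequalities and congruences.

Without the restriction to $E$, this sum interpolates the part of $f$ in that orthant on the coset $b_{j+s}t\equiv\pm\phi$. It is therefore bounded by $\lambda^C\|f\|$ for all real $t$ and $\phi$. Fact (P), applied in $\phi$, imposes the restriction.

Thus any number of consecutive levels amplifies an error by at most $\lambda^C$. The same holds for the operations within one level. Summing over the ancestors proves (ii). $\square$

## 4 Realization of the Circuits by Interpolation Nodes

### 4.1 Lines With Omitted Nodes

For even $u\ge0$, let $\mathcal H_u$ be the $u$-dimensional span of $e(st)$ with $s\in\mathbb Z+\frac12$ and $|s|<u/2$. On a line of $\Gamma$ in direction $i$, each $p\in\mathbb P[n\Omega]$ restricts to an element of $\mathcal H_{2nh_i}$.

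**Lemma 4.1** *Let $0\le u\le M/2$ be even. There are a set $Y\subset\mathbb R/\mathbb Z$ of $2nh_i-M-u$ points and a real periodic function $w$, vanishing on $M^{-1}\mathbb Z$, such that*
$$\|w\|\le C,\qquad |w'|\ge cM/\lambda\ \text{ on }M^{-1}\mathbb Z,\qquad|w|\ge c/\lambda\ \text{ on }M^{-1}(\mathbb Z+\tfrac12).$$
*Every $f\in\mathcal H_{2nh_i}$ can be written as $f=wh+f_0$, with $h\in\mathcal H_u$ and*
$$\|f_0\|+M^{-1}\|f_0'\|\le\lambda^C\max_{Y\cup M^{-1}\mathbb Z}|f|.$$

*Proof* Take $2nh_i-M-u\asymp M$ equispaced points. Move each to a nearest odd multiple of $(4\lceil\lambda\rceil M)^{-1}$, and call the result $Y$. Let $w_Y(t)=\prod_{y\in Y}2\sin\pi(t-y)$.

Compare $w_Y$ with the product over the equispaced points. The factor of the $k$-th nearest point, $k\ge2$, changes by $1+O(1/(\lambda k))$. Hence
$$|w_Y(t)|\asymp\min\{1,M\operatorname{dist}(t,Y)\}.$$
By Lagrange's formula, interpolation on $Y$ by $\mathcal H_{|Y|}$ has norm $O(\lambda)$.

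Put $w=w_Y\sin\pi Mt$. Its bounds follow because $Y$ has distance at least $c/(\lambda M)$ from $(2M)^{-1}\mathbb Z$. Let $f_1\in\mathcal H_M$ interpolate $f$ on $M^{-1}\mathbb Z$. Let $f_2\in\mathcal H_{|Y|}$ interpolate $(f-f_1)/\sin\pi Mt$ on $Y$. Then $f_0=f_1+f_2\sin\pi Mt$ has the required properties. $\square$

### 4.2 Wires

If $K=2$, then $d=0$ and no circuits are needed. In this and the next subsection, let $K\ge3$.

Put $N=2b_j$. A *wire* of level $j$ is the family of lines in one direction through a coset of $\mathcal G_N$ in $\mathcal G_M$. A *port* is such a coset lying on the wire. A wire has one or two input ports. Accordingly, each of its lines carries a function $h$ in $\mathcal H_N$ or $\mathcal H_{2N}$, determined by its values at these ports.

At a *junction*, an output port of one wire is an input port of a wire in another direction. There we require
$$h_{\rm next}(v)=\omega(v)\,h_{\rm previous}(v),\tag{4.1}$$
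where $\omega$ is a bounded, real, $L^*$-periodic weight. We assume for now that any two ports on a wire, with longitudinal coordinates $y$ and $y'$, satisfy
$$|\sin\pi N(y-y')|\ge\beta\tag{4.2}$$
for a constant $\beta>0$. The circuits are then built from four components.

*Holders.* Each signal $f\in V_j$ is assigned a wire with one input port. If this port receives the values of $f$, then $h=f$ along the lines. So $f$ is available at every output port.

*Connections.* A chain of such wires with $\omega=1$ transfers $f$ from any port to any other, changing one coordinate at a time. A descent is a connection of level $j+1$ which starts from a coset of $\mathcal G_{N/2}$ on a holder of level $j$.

*Sums.* On a wire with input ports at $y$ and $y'$,
$$h=h_1\sin\pi N(t-y')+h_2\sin\pi N(t-y),\qquad h_1,h_2\in\mathcal H_N .$$
Let the output port be at $y''$. Choose the input weights so that $h_1=f_1/\sin\pi N(y''-y')$ and $h_2=f_2/\sin\pi N(y''-y)$. Then $h=\pm(f_1+f_2)$ at the output port, and the output weight removes the sign.

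*Filters.* In terms of the $N$ samples $t'\in y+N^{-1}\mathbb Z$ on a line, a filter has the kernel
$$\frac{\operatorname{Im}\big[\alpha\,e(-c_1t)\big(e(c_2(t-t'))-e(c_1(t-t'))\big)\big]}{N\sin\pi(t-t')}.$$
The numerator is a sum of four products of a real function of $t$ and a real function of $t'$. Furthermore,
$$\frac1{N\sin\pi(t-t')}=\frac{\cos\pi N(t'-y)}{\sin\pi N(t-y)}\cdot\frac{\sin\pi N(t-t')}{N\sin\pi(t-t')},$$
and the last factor is the interpolation kernel of $\mathcal H_N$. So we use four wires in direction $i$, with weights at both ports, and add the results.

The four input ports share their $i$-th coordinate, and so do the four output ports. The weights depend only on $t_i$. Hence the $V_j$-interpolants of the four results add up to the filtered signal. All weights are $L^*$-periodic, because $\Delta$ divides $c_1$, $c_2$ and $N/2$.

Each operation uses boundedly many wires. By (I) and (4.2), errors of size $\varepsilon$ in (4.1) cause errors of norm at most $\lambda^C\varepsilon$ in the operations. Each $\|h\|$ is at most $\lambda^C$ times the sum of $\varepsilon$ and the largest signal norm.

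We apply this to the circuits for $A_1,\dots,A_d$. Their outputs are read at additional ports of the holders. The holder of the $l$-th input has direction $1$, and we shift its input port by $e_1/(2M)$. This port becomes $y_l/m+\mathcal G_m$ for a midpoint $y_l$. We call it the $l$-th *terminal*. Condition (4.2) is not needed for terminals.

### 4.3 Placement of the Wires

**Lemma 4.2** *For small $\beta$ and large $R$, both independent of $n$, the wires can be placed so that (4.2) holds and no line of $\Gamma$ belongs to two wires.*

*Proof* **Step 1: Variables.** We regard coordinates, in units of $1/M$, as variables. A wire outside the connections gets $K-1$ transversal variables of its own. Each of its ports gets a longitudinal variable of its own, except for the sharing within filters.

Consider a connection from a wire in direction $i$ to one in direction $i'$. Taking indices modulo $K$, it first replaces the coordinates $i+1,\dots,i+K$ by new variables. If $i=i'$, it replaces coordinate $i+1$ once more. It then sets the coordinates $i',\dots,i'+K-1$ to those of the target port. Consecutive wires have different directions.

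Each inner wire of a connection has a new variable among its transversal variables. The transversal variables of the first and last wire identify the adjacent port, since $K\ge3$. Two parallel wires in one connection are separated by a change of another coordinate. Thus distinct parallel wires differ in at least one transversal variable. Each variable occurs in boundedly many wires.

Each variable has the level of the wire for which it was introduced. The exception is the starting port of a descent to level $j$, whose variable has level $j$. The transversal variables of a wire of level $j$ then have level $j-1$ or $j$, and at least one has level $j$.

**Step 2: Different levels.** Choose pairwise disjoint residue classes $E_j$ modulo powers of two $q_j\in[4(j+1)^2,8(j+1)^2)$. This can be done greedily, since $\sum_j1/q_j<1$. For large $R$, $q_j$ divides $R2^{j-1}$.

Choose the variables independently, those of level $j$ uniformly in $E_j$ modulo $M$. Lines of a wire of level $j$ have spacing $M/(2b_j)=R2^j$, and this translation preserves $E_{j-1}$ and $E_j$. So wires of different levels share no line.

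**Step 3: Equal levels.** Two parallel wires of level $j$ share a line only if their transversal variables agree modulo $R2^j$. Each pair of different variables agrees with probability at most
$$\pi_j=C(j+1)^2/(R2^j).$$
By Lemma 2.1(iii) and Proposition 3.1(i), there are at most $(j+2)^C(R2^j)^{K-2}$ wires of level $j$. For a fixed wire, the collision probabilities therefore sum to at most
$$C\pi_j+(j+2)^C(R2^j)^{K-2}\pi_j^{K-1}\le C/R .$$
The first term accounts for the wires with which it shares a variable. Condition (4.2) fails on a given wire with probability at most $C(\beta+1/R)$. All constants here are independent of $R$.

Consequently, for each bad event, the probabilities of all bad events sharing a variable with it sum to at most $C(\beta+1/R)$. The asymmetric Lovász local lemma [15] states that all bad events can be avoided when these sums are at most $1/8$. $\square$

### 4.4 Proof of Theorem 1.1

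**Step 1: The nodes.** Place the wires as in Lemma 4.2. The midpoints $y_l$ are distinct, so Lemma 2.2 provides $X_0$.

Apply Lemma 4.1 on each line of $\Gamma$, with $u$ equal to the number of its points in input ports of its wire. On unused lines, take $u=0$. We have $u\le2m\le M/2$.

For a parameter $0<\eta<1$, let $X$ consist of the following points.

1. The set $X_0$, all vertices, and the set $Y$ on each line.
2. For each point $v$ of a junction from direction $i$ to direction $i'$, the point
$$v+\eta^2\Big(\frac{e_{i'}}{w'_{\rm next}(v)}-\frac{\omega(v)\,e_i}{w'_{\rm previous}(v)}\Big).$$
3. For each point $v$ of a terminal, the point $v-\eta\,w(v)e_2/m$.
4. For each output, located at a vertex $v$ on a holder in direction $i$, the point $v+\eta^2e_i/M$.

The points in 2 and 3 replace exactly the $u$ nodes omitted on each line. So 1–3 list $|X_0|+N_\Gamma$ points, and 4 lists $\sum_l|[mA_l]|$ points. By (2.1), $|X|\le|S|$.

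**Step 2: The nodes enforce the circuits.** Suppose that $p\in\mathbb P[n\Omega]$ satisfies $\|p\|=1$ and $|p|\le\eta^4$ on $X$. All constants below are independent of $\eta$.

On each line, Lemma 4.1 gives $p=wh+f_0$ with $\|f_0\|+\|f_0'\|/M\le\lambda^C\eta^4$. At a vertex on a line in direction $i$,
$$\partial_ip(v)/w'(v)=h(v)+O(\lambda^C\eta^4).$$
The second derivatives of $p$ are $O(M^2)$. Taylor expansion at the points in 2 and 4 shows that (4.1) holds, and all outputs vanish, up to errors $\lambda^C\eta^2$. Expansion at the points in 3 gives
$$h=\eta\,m^{-1}\partial_2p+O(\lambda^C\eta^2)\qquad\text{on the terminals.}\tag{4.3}$$

**Step 3: Conclusion.** The inputs (4.3) have size at most $\lambda^C\eta$. By Proposition 3.1(ii) and Section 4.2, so have all functions $h$. Therefore
$$z=\max_{\Gamma\cup X_0}|p|\le\lambda^C\eta .$$
By (2.3), the $l$-th input differs from $\eta g_l$ by at most $\lambda^C\eta\,(\eta+\max_{l'<l}\|g_{l'}\|)$. Parts (ii) and (iii) of Proposition 3.1 now give
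$$\|g_l\|\le\lambda^C\Big(\eta+\max_{l'<l}\|g_{l'}\|\Big).$$
The number $d$ is independent of $n$. Induction on $l$ and (2.2) yield $1=\|p\|\le\lambda^{C_1}\eta$ for a constant $C_1$. This is false for $\eta=\lambda^{-C_1-1}$.

With this choice, $\|p\|\le\eta^{-4}\max_X|p|$ for every $p$. In particular, evaluation on $X$ is injective, so $|X|=|S|$. $\square$

## 5 ReLU DNN Approximation of Periodic Holomorphic Functions

We return to the coordinates of Theorem 1.1. For $b>0$, let $\mathcal B$ be the class of real, $\mathbb Z^K$-periodic functions which extend holomorphically to a neighborhood of
$$\{x+\mathrm iy:\ 2\pi\,k\cdot y\le b\text{ for all }k\in\Omega\}$$
and are bounded by one on this tube. For the cross-polytope, the tube is a product of strips.

**Proposition 5.1** *Let $\Omega,n,\tau,S,X$ be as in Theorem 1.1, with $\tau\in[0,1]^K$. Put $N=|S|$. Let $f\in\mathcal B$ be accessible through values $\breve f$ with $|f-\breve f|\le\varepsilon\le1$.*

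*(i) There is a ReLU DNN of size $O(nN)$ and depth $O(n\log n)$ whose uniform error on $[0,1]^K$ is at most*
$$(\log n)^C(\mathrm e^{-bn}+\varepsilon).$$
*Its hidden layers are independent of $f$. Its output weights are linear in $\breve f|_X$.*

*(ii) Every deterministic method using $N$ such values, adaptively or not, has worst-case error at least $c(\mathrm e^{-bn}+\varepsilon)$ on $\mathcal B$.*

*The constants depend only on $\Omega$ and $b$.*

*Proof* **Step 1: Interpolation.** Write $\Omega=\bigcap_\nu\{\nu\cdot k\le h_\nu\}$. Partition $\mathbb Z^K\setminus S$ according to the first $\nu$ which maximizes $\nu\cdot k/h_\nu$, and the value $s=\nu\cdot k$. Then $s/h_\nu\ge n-C$.

Shift the argument of $f$ by $-\mathrm ib\nu/(2\pi h_\nu)$ and take the $s$-th Fourier coefficient along $\nu$. This shows that the part of $f$ with $\nu\cdot k=s$ has norm at most $\mathrm e^{-bs/h_\nu}$. Restricting it to a member of the partition costs a factor $C(\log s)^C$, by a rectangular partial sum and (P).

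Summing over $s$, the distance from $f$ to $\mathbb P(S)$ is at most $\lambda^C\mathrm e^{-bn}$. By Theorem 1.1, the real part of the interpolant of $\breve f$ satisfies the bound in (i). The coefficients of the interpolant are at most $\lambda^C$.

**Step 2: Emulation.** It suffices to emulate the basis with accuracy $\mathrm e^{-bn}/N$. By [10, Proposition 3.5], a univariate function bounded by $\mathrm e^{O(n)}$ on a fixed Bernstein ellipse is emulated to accuracy $\mathrm e^{-Cn}$ with size $O(n^2)$ and depth $O(n\log n)$. We apply this to the $O(n)$ functions $\cos2\pi k_ix_i$ and $\sin2\pi k_ix_i$.

By [10, Proposition 3.2], a product of $K$ bounded numbers is emulated to the same accuracy with size and depth $O(n)$. We need $O(N)$ products. The total size is $O(n^3+nN)=O(nN)$.

**Step 3: Lower bound.** Run the method on zero data. The real trigonometric polynomials with frequencies in $(n+C)\Omega$ have dimension greater than $N$. So one of them, of norm one, vanishes at all queried points. By the maximum principle, it is bounded by $\mathrm e^{b(n+C)}$ on the tube.

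Its multiples by $\pm\mathrm e^{-b(n+C)}$ lie in $\mathcal B$ and are consistent with zero data. So are the constants $\pm\varepsilon$. This proves (ii). $\square$

## 6 Conclusions

For dyadic dilates of a rational convex polytope in general position, central symmetry suffices for trigonometric interpolation with polylogarithmic Lebesgue constants. Collocation-based DNNs then attain the optimal sampling error for the associated holomorphic classes, up to logarithmic factors.

It remains to lower the exponent, to treat all dilation factors, and to decide whether curved bodies such as the Euclidean ball admit well-conditioned interpolation in $L^2$.

## A The Triangle

**Proposition A.1** *Let $T_n=\{k\in\mathbb N_0^2:k_1+k_2\le n\}$. There is $c>0$ such that, for large $n$, every unisolvent set for $\mathbb P(T_n)$ in $\mathbb R^2/\mathbb Z^2$ has Lebesgue constant $\Lambda\ge n^c$.*

*Proof* Let $E\subset\mathbb Z^2$ be finite and contain a translate $T$ of $T_n$. Let $V_E$ be its Vandermonde matrix at the nodes, and put
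$$\mathcal F(E)=\log\det(V_EV_E^*)-2\log|\det V_{T_n}|.$$
This quantity is nonnegative and translation invariant. Let $I_T$ denote interpolation by $\mathbb P(T)$, and write $\chi_k=e(k\cdot x)$. Then $\mathcal F(E)$ is the logarithm of the $L^2$ Gram determinant of the functions $\chi_k-I_T\chi_k$, $k\in E\setminus T$. They span the subspace $\mathcal N(E)\subset\mathbb P(E)$ vanishing at the nodes. Adding one frequency increases $\mathcal F$ by at most $\ell=\log(1+\Lambda^2)$.

Put $f(s)=\mathcal F(T_{n+s})$. For $s\le n/4$, let $E_1,E_2,E_3$ be the translates of $T_{n+s}$ by $(0,0)$, $(s,0)$ and $(0,s)$. Any two intersect in a translate of $T_n$, and their union omits $s^2$ points of $T_{n+2s}$.

The spaces $\mathcal N(E_i)$ have a common dimension $a\ge ns$ and lie in a space of dimension $2a+s^2$. Their orthogonal projections therefore satisfy
$$\operatorname{tr}(P_1+P_2+P_3)^2\ge\frac{9a^2}{2a+s^2}\ge4a .$$
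Hence $\operatorname{tr}P_iP_j\ge a/6$ for some $i\ne j$. With the principal angles $\vartheta$ between these two spaces,
$$\mathcal F(E_i\cup E_j)=2f(s)+\sum_\vartheta\log\sin^2\vartheta\le2f(s)-ns/6 .$$
It follows that
$$\frac{f(2s)}{2s}\le\frac{f(s)}s-\frac n{12}+\frac{s\ell}2 .$$
Sum over the powers of two $s\le n/4$. Since $f\ge0$ and $f(1)\le(n+2)\ell$, we obtain $\ell\ge c\log n$ for large $n$. $\square$
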